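# An Optimal Limited Memory Method for Quadratic Minimization with Rounding Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much $m$ stored vectors can do against the delay that rounding errors cause in conjugate gradient type methods. Consider quadratics of dimension $n$ and condition number $\kappa$, and vector operations with worst-case relative error $u\le(n\kappa)^{-C}$. Up to a factor polynomial in $n$ and $\ln(1/u)$, the least possible number of gradient evaluations is
$$\exp\Theta\Big(\min\Big\{\ln\kappa,\ \sqrt{\tfrac{n\ln\kappa}{m\ln(1/u)}}\Big\}\Big).$$
The lower bound holds for every method that forms its vectors by linear combinations and Hessian products. The upper bound is attained by a new method, which learns a modification of rank $O(m)$ that merges the eigenvalues in groups of size $\Omega(m)$. Moreover, the value of memory is described exactly: $m$ vectors reduce the spectrum to every $m$th eigenvalue, and in the worst case they can do no more. This can be superpolynomially better than deflating $m$ eigenvalues.

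## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TAx-b^Tx, \tag{1.1}$$
where $A$ is symmetric with eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_n\ge1/\kappa$, $\kappa\ge3$ and $\|b\|=1$.

The following notation is used. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $C$ denotes absolute constants, $m$ is the number of stored vectors and $u$ is the relative accuracy of a vector operation. We set
$$\ell=\ln\kappa,\qquad w=\ln(1/u),\qquad \tau=\min\big\{\ell,\ \sqrt{n\ell/(mw)}\big\}.$$

In exact arithmetic the conjugate gradient (CG) method [13] has orthogonal gradients and solves (1.1) in $n$ steps. Rounding destroys both properties, even on very small ill-conditioned problems. For this reason Hager and Zhang [12] stored the last $m$ directions and used them to detect and repair the loss of orthogonality. Liu, Liu and Dai [16] developed this idea in CGOPT(2.0), and Sun, Liu and Liu [23] combined it with subspace minimization and regularized quasi-Newton steps in RL_SMCG. The benefit of memory has also been studied experimentally in [3, 4, 6]. Another common use of $m$ vectors is to deflate $m$ eigenvalues or to move them to one point [8].

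The basic theory for CG without extra memory is due to Greenbaum [10]; see also [11]. She showed that finite precision CG behaves like exact CG on a larger matrix whose eigenvalues lie in tiny intervals around those of $A$. The relevant quantity is therefore
$$\deg(\Sigma,\eta,\varepsilon)=\min\big\{\deg P:\ P(0)=1,\ |P|\le\varepsilon\text{ on }\Sigma+[-\eta,\eta]\big\}, \tag{1.2}$$
where $\Sigma$ is the spectrum. Musco, Musco and Sidford [18] found spectra of $O(\ell\ln(1/\eta))$ points for which approximation on such intervals needs degree $\Omega(\kappa^{1/5})$. They pointed out that this limits Greenbaum's estimate and is not a lower bound for an algorithm. Precision bounds for CG itself are given in [22], and open questions are collected in [1].

These works leave three gaps.

(i) The convergence theorems for limited memory CG methods assume exact arithmetic, so they do not measure the effect for which the memory was introduced.

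(ii) The lower bounds of [5] assume exact products and cannot exceed $n$. Memory lower bounds such as [17] concern nonsmooth functions.

(iii) It is not known whether recent directions, or eigenvectors, are the right vectors to store.

The contributions of this paper are as follows.

1. A method with $m$ vectors is proposed that solves (1.1) with $(nw)^Ce^{C\tau}$ inexact operations, setup included (Theorem 1).
2. With $d+O(1)$ vectors prepared in advance, the cost is given by (1.2) for the thinned spectrum
$$\Sigma_d(A)=\{\lambda_1,\lambda_{d+1},\lambda_{2d+1},\dots\}.$$
With $d-3$ vectors, no method does essentially better on all matrices with the same thinned spectrum (Theorem 2).
3. Every method with $m$ vectors needs $e^{\tau/8}-3$ products (Theorem 3). For very ill-conditioned problems, the bound $n$ of exact arithmetic thus becomes $\exp\Theta(\sqrt{n/m})$, up to a polynomial factor.

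Several tools come from earlier work. The merging step rests on the classical converse of the interlacing theorem [14]. Block methods divide the number of exact steps by the block size [19], and Peng and Vempala [20] used random blocks and small-ball estimates to reduce the precision that Krylov methods require. Iterations with orthogonal polynomials on several intervals go back to [21], and modified moments are treated in [7]. Lemma 1 extends the stability argument for Chebyshev recurrences used in [18]. Repeated damping of the higher scales appears in [15], and potential theory was applied to CG in [2]. The lower bound reverses the correspondence of [10, 11] and uses a worst-case measure as in [9].

Section 2 describes the model and the algorithm, and Section 3 analyzes its convergence. Optimality is proved in Section 4, and Section 5 concludes.

## 2 A Limited Memory Spectrum Merging Algorithm

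The algorithm alternates between two iterations. A polynomial iteration solves shifted systems with the current modification of $A$. A subspace iteration uses these solves to extend the modification to smaller eigenvalues.

### 2.1 Methods with Memory $m$

**Definition 1.** A *method with memory $m$* has one read-only register containing $b$ and $m$ further registers, each containing a vector in $\mathbb R^n$. For stored vectors $v,v'$ and scalars $\alpha,\alpha'$, it may

- overwrite a register by $Av+e$, where $\|e\|\le u\|v\|$ (a *product*);
- overwrite a register by $\alpha v+\alpha'v'+e$, where $\|e\|\le u(|\alpha|\|v\|+|\alpha'|\|v'\|)$;
- obtain $v^Tv'+e$, where $|e|\le u\|v\|\|v'\|$.

The errors are arbitrary within these bounds. Work with scalars is exact and is not counted, and $n,\kappa,u$ are known.

With a *cold start*, the initial vectors are drawn independently of $(A,b)$. With *preprocessing*, the initial vectors and scalars may depend on $A$, but not on $b$.

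A method *solves* (1.1) to accuracy $\varepsilon$ with $N_g$ products if the following holds with probability at least $1/2$ over the initial vectors. For all admissible errors, it uses at most $N_g$ products and returns a stored vector $x$ with $\|Ax-b\|\le\varepsilon$.

**Remark 1.** A gradient or function value of (1.1) costs one product. Hence L-BFGS, block and deflated CG, and the methods of [12, 16, 23] form their vectors as in Definition 1, with memory $O(m)$. Our lower bounds do not depend on how the scalars are chosen.

### 2.2 Merging the Spectrum

We use the following fact [14, Sect. 4.3]. If $\mu_1\ge t_1\ge\mu_2\ge\dots\ge\mu_k\ge t_k$, then there is a real vector $z$ such that $\operatorname{diag}(t)+zz^T$ has eigenvalues $\mu_1,\dots,\mu_k$. For strict inequalities,
$$z_i^2=\prod_j(\mu_j-t_i)\Big/\prod_{j\ne i}(t_j-t_i).$$

Let $\Theta=\operatorname{diag}(\theta_1\ge\theta_2\ge\dots)$ be positive semidefinite. For each $a=1,\dots,s$, the sequence $\theta_a,\theta_{a+s},\dots$ interlaces $\theta_1,\theta_{1+s},\dots$. Applying the fact to each residue class gives a matrix $W$ with $s$ columns such that
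$$\operatorname{spec}(\Theta+WW^T)\subset\{\theta_1,\theta_{s+1},\theta_{2s+1},\dots\},\qquad\|W\|^2\le\theta_1. \tag{2.1}$$
We call these numbers the *merged values*.

If $M=A+UU^T$, $\sigma\ge0$ and $\mathcal R=(M+\sigma I)^{-1}$, the Woodbury formula gives
$$(A+\sigma I)^{-1}v=\mathcal R(v+USU^T\mathcal Rv),\qquad S=(I-U^T\mathcal RU)^{-1}=I+U^T(A+\sigma I)^{-1}U. \tag{2.2}$$
Thus $s$ vectors turn (1.1) into a problem with at most $\lceil n/s\rceil$ distinct eigenvalues. The difficulty is to find $U$, since it involves all the eigenvectors and they cannot be stored.

The parameters of the algorithm are
$$s=\min\{n,\lfloor m/4\rfloor\},\quad\delta=u^{1/C_0},\quad L=\ln(1/\delta),\quad\sigma_j=2^{-j},\quad J_*=\lceil\log_2\kappa\rceil,$$
$$Q=\lceil Cn^2L\rceil,\qquad D=\min\Big\{\lceil10\kappa w\rceil,\ \big\lceil C_2nw\,e^{C_2\sqrt{n\ell/(mw)}}\big\rceil\Big\},$$
where $C_0$ and $C_2$ are large absolute constants. A standard Gaussian matrix $\Omega\in\mathbb R^{n\times(s+1)}$ is stored throughout.

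### 2.3 Polynomial Iteration

Let $U$ be stored, $M=A+UU^T$ and $X=[\Omega,U]$. Define a blurred spectral measure $\rho$ by
$$\int p\,d\rho=\frac1{2\delta}\int_{-\delta}^{\delta}\operatorname{tr}\big(X^Tp(M+hI)X\big)\,dh. \tag{2.3}$$
We construct polynomials $p_i$ of degree $i$ that satisfy
$$tp_i(t)=\beta_{i+1}p_{i+1}(t)+\alpha_ip_i(t)+\beta_ip_{i-1}(t),\qquad p_{-1}=0. \tag{2.4}$$
The constant $p_0$ is normalized by the computed mass of $\rho$. Given $p_0,\dots,p_k$ with $k<D$, proceed as follows.

(i) Compute all inner products in $L^2(\rho)$ of $p_0,\dots,p_k,tp_k$, one at a time. To do so, run (2.4) with $M+hI$ on the columns of $X$, where $h$ ranges over the $D+1$ Gauss–Legendre nodes. This quadrature is exact.

(ii) Fit to these values, by least squares, a linear functional $\mathcal L$ on the polynomials of degree at most $2k+2$.

(iii) Replace $p_0,\dots,p_k$ by the orthonormal polynomials $p_0,\dots,p_{k+1}$ of $\mathcal L$.

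To apply $(M+\sigma I)^{-1}$, take the polynomial $p$ of degree less than $D$ that minimizes $\mathcal L\big((1-(t+\sigma)p)^2\big)$. Expand it in the $p_i$ and evaluate $p(M)v$ by (2.4). To apply $(A+\sigma I)^{-1}$, use (2.2).

### 2.4 Subspace Iteration

Let $B_j=2\sigma_j(A+\sigma_jI)^{-1}-I$, and let $T_i$ be the Chebyshev polynomials. Stage $J$ works in the range of
$$K_J=\big[\,T_i(B_j)\Omega:\ 0\le i\le Q,\ 0\le j\le J\,\big].$$
This matrix is never stored. A column is recomputed by the Chebyshev recurrence whenever it is needed.

(i) Compute symmetric approximations $G_i$ of $K_J^TA^iK_J$, $i=0,1,2$, entry by entry.

(ii) Let the columns of $F_1$ be the eigenvectors of $G_0$ with eigenvalue at least $\delta^{52}$, scaled so that $F_1^TG_0F_1=I$. Set
$$H=F_1^TG_1F_1,\qquad R=F_1^TG_2F_1-H^2.$$

(iii) Split the spectrum of $H$ into clusters at the gaps larger than $\delta^2$. Diagonalize the compression of $R$ to the spectral subspace of each cluster, and keep the eigenvectors with eigenvalue at most $\delta^4$. Let $F_2$ have these orthonormal vectors $c_i$ as columns, ordered so that $\theta_i=c_i^THc_i$ is nonincreasing.

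(iv) Obtain $W$ from (2.1), and accumulate $U^{\rm new}=K_JF_1F_2W$ in $s$ registers. If no vector was kept, set $U^{\rm new}=0$.

### 2.5 The Algorithm (LM_SM)

> **Algorithm 1 (LM_SM)**
>
> **Step 0.** Load $\Omega$. Set $U:=0$ and $J:=-1$.
>
> **Step 1.** Construct the polynomial iteration for $M=A+UU^T$.
>
> **Step 2.** If $J=J_*$, apply (2.2) to $b$ with $\sigma=0$, return the result and stop.
>
> **Step 3.** Set $J:=J+1$. Perform stage $J$ of the subspace iteration, using the solver of Step 1.
>
> **Step 4.** Set $U:=U^{\rm new}$ and go to Step 1.

**Remark 2.** The algorithm stores $\Omega$, $U$, $U^{\rm new}$ and $O(1)$ other vectors. It therefore has memory $m$ whenever $m\ge m_0$, where $m_0$ is an absolute constant. Its scalar subproblems have size polynomial in $n,w,D$, which may exceed $n^2$. It is designed to settle the complexity in the model of Definition 1, and is not proposed as software.

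## 3 Convergence Analysis

**Assumption 1.** $u\le(n\kappa)^{-C_1}$, where $C_1$ is a sufficiently large absolute constant.

This assumption is in force for the rest of the paper. We write $\Pi$ for a factor $(n\kappa w)^C$, which may change from line to line. Note that $D,Q\le\Pi$. The exponents in $\Pi$ and in expressions $\delta^{-C}$ do not depend on $C_0,C_1,C_2$. We choose $C_0$ first, then $C_2$, and finally $C_1$ so large that every $\Pi$ below is at most $\delta^{-1/10}$.

Three classical inequalities are used for a polynomial $p$ of degree at most $k$ on an interval of half-length $\eta$:

- $\max|p|$ is at most $k+1$ times the root mean square of $p$;
- $\max|p'|\le k^2\eta^{-1}\max|p|$;
- dilating the interval about its center by $1+\epsilon$ multiplies $\max|p|$ by at most $T_k(1+\epsilon)\le e^{k\sqrt{2\epsilon}}$.

Divided differences are written $p[t,t']$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho)$.

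**Lemma 1.** Let $\rho$ be a measure on $[0,4]$ of mass at most $\Pi$. Let $p_0,\dots,p_k$, $k\le\Pi$, satisfy (2.4) and have Gram matrix between $I/2$ and $2I$ in $L^2(\rho)$. Let $M'$ be symmetric with $\|M'\|\le4$, and suppose that it can be applied to $v$ with error $\Pi u\|v\|$. Suppose that $\Gamma,\Gamma'\ge1$ satisfy
$$|p(t)|\le\Gamma\|p\|_\rho,\qquad|p[t,t']|\le\Gamma'\|p\|_\rho \tag{3.1}$$
for $\deg p\le k$, $t\in\operatorname{spec}M'$ and $t'\in\operatorname{supp}\rho$. If $\Pi\Gamma'u\le1/2$, then (2.4) evaluates $p(M')v$ with error at most $\Pi\Gamma\Gamma'u\|p\|_\rho\|v\|$.

*Proof.* The Gram condition bounds the coefficients in (2.4) by 8. Let $y_i$ be the computed value of $p_i(M')v$. Then
$$f_i=M'y_i-\beta_{i+1}y_{i+1}-\alpha_iy_i-\beta_iy_{i-1}$$
satisfies $\|f_i\|\le\Pi u\max_{j\le i}\|y_j\|$.

Write $p=\sum\gamma_ip_i$ and $p[t,t']=\sum_{i<\deg p}g_i(t)p_i(t')$. The linear map that sends $g(t)p_i(t')$ to $g(M')y_i$ sends $(t-t')g(t)p_i(t')$ to $g(M')f_i$. Applying it to $p(t)-p(t')=(t-t')p[t,t']$ gives
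$$p(M')y_0/p_0-\sum_i\gamma_iy_i=\sum_{i<\deg p}g_i(M')f_i. \tag{3.2}$$
For $t\in\operatorname{spec}M'$ we have
$$\sum_ig_i(t)^2\le2\int p[t,t']^2d\rho(t')\le\Pi\Gamma'^2\|p\|_\rho^2.$$
Taking $p=p_i$ in (3.2) yields $\|y_i\|\le2\Gamma\|v\|+\frac12\max_{j<i}\|y_j\|$, so $\|y_i\|\le4\Gamma\|v\|$ for all $i$. The right side of (3.2) therefore obeys the stated bound. So do the errors made in forming $y_0$ and the final sum. ∎

For $j\ge0$, the eigenvalues of $A$ cut $[\sigma_j,2\sigma_j]$ into at most $n+1$ pieces. Let $a_j$ be the midpoint of a longest piece. Then $a_0=3/2$, and $a_j$ is at distance at least $\sigma_j/(2n+2)$ from the spectrum. The *window* $I_j=(a_{j+1},a_j]$ lies in $[\sigma_j/2,2\sigma_j]$. Let $r_j$ be the number of eigenvalues in it, counted with multiplicity. Windows occur only in the analysis.

Fix an orthonormal eigenbasis of $A$, ordered by eigenvalue. The next lemma says that each eigenvector can either be formed from $\Omega$, or is annihilated by a common polynomial of low degree. No spectral gaps are assumed.

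**Lemma 2.** With probability at least $1/2$, the following statements hold.

(i) $\|\Omega\|_F\le5n$, and $\|\Omega^Ty\|\ge1/\Pi$ for every unit vector $y$ in the span of at most $s+1$ consecutive basis vectors.

(ii) For each $j$ there is a polynomial $\varphi_j$ of degree at most $16r_j/s$, with $\varphi_j(0)=1$ and all roots in $\bar I_j$, that has the following property. If a basis vector $e$ has eigenvalue $\lambda\in I_j$ and $|\varphi_j(\lambda)|>\delta$, then for every $J\ge j$ there is a vector $c$ with
$$\|e-K_Jc\|\le\Pi\delta^6,\qquad\|c\|\le\Pi\delta^{-20}. \tag{3.3}$$

*Proof.* (i) The bound on $\|\Omega\|_F$ fails with probability at most $0.1$ by Markov's inequality. Write $\Omega$ in the eigenbasis. In a block of at most $s+1$ consecutive rows, a given row is within distance $\epsilon$ of the span of the others with probability at most $\epsilon$. A union bound with $\epsilon=1/(10n^3)$ shows that, with probability at least $0.9$, all these blocks have smallest singular value at least $\epsilon/\sqrt n$.

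(ii) Fix a nonempty window. Let $r=r_j$, $B=B_j$, and let $\mathcal P$ be its spectral projector. We first show that the vectors $e$ in question satisfy
$$\Big\|e-\mathcal P\sum_{0\le k\le L}B^k\Omega c_k\Big\|\le\Pi\delta^6\quad\text{for some }c_k\text{ with }\|c_k\|\le\delta^{-20}. \tag{3.4}$$

If $r\le s+1$, then (3.4) follows from (i), and we take $\varphi_j=1$. Otherwise let $q=\lceil3r/s\rceil\le4r/s$. If $q>L$, take $\varphi_j=(1-t/a_j)^{4q}$. It is at most $(3/4)^{4q}\le\delta$ on $I_j$, so there is nothing to prove.

Now let $q\le L$ and work in the range of $\mathcal P$. Put $\Phi=\mathcal P[\Omega,B\Omega,\dots,B^q\Omega]$. Call a unit vector $y$ *rich* if $\|p(B)y\|\ge\delta^{10}$ for every polynomial $p$ of degree at most $q$ with unit coefficient vector.

For a fixed rich $y$, the vector $\Phi^Ty$ is Gaussian, has dimension $(s+1)(q+1)\ge3r$, and has covariance at least $\delta^{20}I$. The bound on its density gives
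$$\Pr\big(\|\Phi^Ty\|\le\Pi\delta^{20}\big)\le(\Pi\delta^{10})^{3r}.$$
The set of rich vectors contains a $\delta^{20}$-net of itself with at most $(3\delta^{-20})^r$ points, and $\|\Phi\|\le\Pi$ under (i). Hence, outside a further event of probability $(\Pi\delta^{10})^r\le\delta$, no rich $y$ has $\|\Phi^Ty\|\le\delta^{20}$. The total failure probability over all windows is at most $0.2+n\delta<1/2$.

Let $\mathcal N$ project onto the eigenvectors of $\Phi\Phi^T$ with eigenvalue at most $\delta^{40}$. For each basis vector $e$ of the window, $e-\mathcal Ne=\Phi c$ with $\|c\|\le\delta^{-20}$. If $\mathcal N=0$, take $\varphi_j=1$.

Otherwise there is a unit vector $y$ in the range of $\mathcal N$ with $|e^Ty|\ge\|\mathcal Ne\|/(6n^{3/2})$ for all these $e$, because a normalized Gaussian vector has this property with positive probability. This $y$ is not rich. Thus some $p$ of degree at most $q$ with unit coefficient vector satisfies
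$$|p(\xi(\lambda))|\,\|\mathcal Ne\|\le\Pi\delta^{10},\qquad\xi(\lambda)=\frac{\sigma_j-\lambda}{\sigma_j+\lambda}, \tag{3.5}$$
for all eigenpairs $(\lambda,e)$ of the window.

Write $p=a\prod(\xi-z_i)$, so that $|a|\prod(1+|z_i|)\ge1$. Let $\xi(t_i)$ be the point of $\xi(\bar I_j)\subset[-1/3,1/3]$ nearest to $z_i$. For $\lambda\in I_j$,
$$|1-\lambda/t_i|\le\tfrac92|\xi(\lambda)-\xi(t_i)|\le9\,\frac{|\xi(\lambda)-z_i|}{1+|z_i|}.$$
For $|z_i|\le1$, the second inequality holds because projection onto an interval does not increase distances. For $|z_i|>1$, it holds because the last fraction is at least $1/3$.

Hence $\varphi_j=\prod(1-t/t_i)$ satisfies
$$|\varphi_j(\lambda)|\le9^q|p(\xi(\lambda))|\le\delta^{-3}|p(\xi(\lambda))|.$$
If $|\varphi_j(\lambda)|>\delta$, then (3.5) gives $\|\mathcal Ne\|\le\Pi\delta^6$. This proves (3.4).

Finally, the eigenvalues of $B$ lie in $[-1,1]$, at distance at least $1/(Cn)$ from the ends of $\xi(I_j)$. Let $\chi$ be the Bernstein polynomial on $[-1,1]$, of degree $O(n^2L)$, of the indicator of $\xi(I_j)$. Then $0\le\chi\le1$, and Hoeffding's inequality gives $\|\chi(B)-\mathcal P\|\le\delta^{26}$. Each polynomial $\chi(\xi)\xi^k$, $k\le L$, has degree at most $Q$ and Chebyshev coefficients bounded by 2. Replacing $\mathcal P$ by $\chi(B)$ in (3.4) gives (3.3). ∎

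For the rest of this section, $\Omega$ satisfies Lemma 2. This event does not depend on the errors.

**Lemma 3.** Suppose that in stage $J\ge0$ the matrices $G_i$ have errors at most $\delta^{64}$, and that $U=U^{\rm new}$ is formed with error at most $\delta^2$. Then $\|U\|^2\le2$, and every eigenvalue of $M=A+UU^T$ is within $\delta$ of
$$[0,a_{J+1}]\cup\mathcal Z_0\cup\dots\cup\mathcal Z_J. \tag{3.6}$$
Here $\mathcal Z_j$ consists of the merged values in $I_j$ and the eigenvalues $\lambda\in I_j$ of $A$ with $|\varphi_j(\lambda)|\le\delta$.

*Proof.* Since $\|F_1\|\le\delta^{-26}$, the matrix $K_JF_1$ is within $\delta^{12}$ of its orthonormal polar factor $Z$. With $R_0=(I-ZZ^T)AZ$, we have
$$H=Z^TAZ+O(\delta^{12}),\qquad R=R_0^TR_0+O(\delta^{12}).$$
A cluster of $H$ has width at most $n\delta^2$, and $\|R_0c_i\|\le2\delta^2$ for each kept vector. Therefore $V=ZF_2$ has orthonormal columns, and
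$$\|AV-V\Theta\|\le\Pi\delta^2,\qquad\|U-VW\|\le2\delta^2. \tag{3.7}$$
Also $0<\theta_i\le1.1$, so $\|U\|^2\le2$.

We claim that every basis vector $e$ satisfying (3.3) is within $\Pi\delta^2$ of the range of $V$. The component $c'$ of $c$ along the discarded eigenvectors of $G_0$ satisfies $\|K_Jc'\|\le2\delta^{26}\|c\|\le\Pi\delta^6$. So $z=Z^Te$ satisfies $\|e-Zz\|\le\Pi\delta^6$. If $\lambda$ is the eigenvalue of $e$, it follows that
$$\|(H-\lambda I)z\|\le\Pi\delta^6,\qquad\|R_0z\|\le\Pi\delta^6.$$

At most one cluster comes within $\delta^2/2$ of $\lambda$. The component $z'$ of $z$ in this cluster satisfies $\|z-z'\|\le\Pi\delta^4$, and hence $z'^TRz'\le\Pi\delta^8$. The compression of $R$ has eigenvalues at least $-O(\delta^{12})$, and the discarded ones exceed $\delta^4$. Thus the component of $z'$ along the discarded vectors has norm at most $\Pi\delta^2$. This proves the claim.

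Let $V_\perp$ complete $V$ to an orthogonal matrix. By (3.7), in this basis $M$ is within $\Pi\delta^2$ of
$$(\Theta+WW^T)\oplus V_\perp^TAV_\perp.$$
The eigenvalues of the first block are merged values. An eigenvalue $\mu$ of the second block gives a unit vector $y$ with $V^Ty=0$ and $\|(A-\mu I)y\|=\|V^TAy\|\le\Pi\delta^2$.

By the claim, at least half of the squared norm of $y$ lies on basis vectors that do not satisfy (3.3). One of these vectors therefore has its eigenvalue within $\Pi\delta^2$ of $\mu$. By Lemma 2(ii), that eigenvalue belongs to (3.6). Weyl's inequality completes the proof. ∎

The conclusion of Lemma 3 also holds for $J=-1$ and $U=0$. Let $E$ be the closed $\delta$-neighborhood of $\operatorname{spec}M$. Since $A\preceq M\preceq3I$, we have $E\subset[1/(2\kappa),4]$. A shift $\sigma$ is called *allowed* after stage $J$ if $\sigma_{J+1}\le\sigma\le1$, or if $J=J_*$ and $\sigma=0$.

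**Lemma 4.** Suppose that the conclusion of Lemma 3 holds. For every allowed $\sigma$ there is a polynomial $P$ of degree at most $D$ with $P(-\sigma)=1$ and $|P|\le u$ on $E$.

*Proof.* The polynomial $(1-(t+\sigma)/5)^{\lceil10\kappa w\rceil}$ gives the first term in the definition of $D$. We turn to the second.

For $0\le j\le J$, let $E_j$ be the $2\delta$-neighborhood of $\mathcal Z_j$. Let $\psi_j$ be the product of $\varphi_j$ and the factors $1-t/\theta$, where $\theta$ ranges over the merged values in $I_j$. Put $q_j=\deg\psi_j$.

Each linear factor is at most 4 in modulus on $E_j$. Using the values on $\mathcal Z_j$ and the mean value theorem, we get $|\psi_j|\le\Pi4^{q_j}\delta$ on $E_j$. If $q_j\le L/4$, this is at most $\delta^{1/2}$. If $q_j>L/4$, replace $\psi_j$ by $(1-t/a_j)^{10q_j}$, which is at most $(4/5)^{5L/2}$ on $E_j$, and let $q_j$ denote the new degree. In both cases the roots lie in $\bar I_j$, and
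$$\psi_j(0)=1,\qquad|\psi_j|\le\delta^{1/2}\text{ on }E_j,\qquad q:=\sum_jq_j\le180n/s.$$
From the location of the roots, on $E_j$ we have $|\psi_i|\le1$ for $i<j$, and $|\psi_i|\le e^{3(i-j)q_i}$ for $i>j$. On $[0,a_{J+1}+2\delta]$, all $|\psi_i|\le1$.

Define, for $j=J,J-1,\dots,0$,
$$k_j=\Big\lceil1+\frac6L\sum_{j<i\le J}(i-j)q_ik_i\Big\rceil,\qquad\text{and set}\qquad P_0(t)=\frac{2\sigma_J-t}{2\sigma_J+\sigma}\prod_{j=0}^J\psi_j(t)^{k_j}.$$
On $E_j$ we obtain $|P_0|\le\Pi\delta^{1/2}\le4/5$. The remaining points of $E$ satisfy $t\le a_{J+1}+2\delta\le2\sigma_J$ and $t+\sigma\ge\sigma_J/2$. At these points the first factor lies in $[0,4/5]$.

Since $P_0(-\sigma)\ge1$, the polynomial $P=(P_0/P_0(-\sigma))^{\lceil5w\rceil}$ is at most $u$ in modulus on $E$.

It remains to bound the degree. Iterating the recursion gives
$$k_j\le2\sum_{r\ge0}\Big(\frac6L\Big)^r\sum_{j=i_0<i_1<\dots<i_r\le J}\ \prod_{a=1}^r(i_a-i_{a-1})\,q_{i_a}.$$
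The product of the gaps is at most $(J/r)^r\le J^r/r!$, and the products of the $q_{i_a}$ sum to at most $q^r/r!$. Thus
$$k_j\le2\sum_{r\ge0}\frac{(6qJ/L)^r}{(r!)^2}\le2\exp\big(2\sqrt{6qJ/L}\big).$$
Now $J\le3\ell$, $L=w/C_0$, $\ell\le w$ and $q\le C(1+n/m)$. Hence $\deg P=\lceil5w\rceil(1+\sum_jq_jk_j)$ is at most the second term in the definition of $D$, when $C_2$ is large. ∎

**Lemma 5.** Suppose that the conclusion of Lemma 3 holds. Then the polynomial iteration is well defined. For every allowed $\sigma$ and every stored $v$, it computes $(A+\sigma I)^{-1}v$ with error at most $\delta^{-C}u\|v\|$.

*Proof.* The proof has four parts.

(i) *Every eigenvalue $\mu$ of $M$ is within $\delta^3$ of an eigenvalue $\mu'$ that has a unit eigenvector $z$ with $\|X^Tz\|\ge\delta^4$.*

Put $g=\delta^3/(n+1)$. For some $0\le i\le n$, the set $\{t:ig<|t-\mu|\le(i+1)g\}$ contains no eigenvalue of $A$. Let $\mathcal X\ne\{0\}$ and $\mathcal Y$ be the spectral subspaces of $M$ and $A$ for $[\mu-ig,\mu+ig]$. By interlacing, $\dim\mathcal Y\le\dim\mathcal X+s$.

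Suppose that the assertion fails. Every unit eigenvector $z\in\mathcal X$ then satisfies $\|(A-\mu'I)z\|=\|UU^Tz\|\le2\delta^4$, so it is within $2\delta^4/g$ of $\mathcal Y$. Hence projection onto $\mathcal Y$ moves each unit vector of $\mathcal X$ by at most $\Pi\delta$.

The image of $\mathcal X$ is thus a nonzero subspace of $\mathcal Y$ of codimension at most $s$. It contains a unit vector $y$ in the span of at most $s+1$ consecutive basis vectors. But $\|\Omega^Ty\|\le\Pi\delta$, which contradicts Lemma 2(i).

(ii) *Inequalities (3.1) hold for $\deg p\le D$ and all $t,t'\in E$, with $\Gamma=\Pi\delta^{-4}$ and $\Gamma'=\Pi\delta^{-7}$.*

For $\mu'$ as in (i), the density of $\rho$ on $\mu'+[-\delta,\delta]$ is at least $\delta^8/(2\delta)$. So $|p|\le(D+1)\delta^{-4}\|p\|_\rho$ there. Dilating this interval by $1+2\delta^2$ costs a factor $e^{2D\delta}\le e^2$.

By (i), the $\delta^3$-neighborhood of each $t\in E$ lies in one of the dilated intervals. This gives $\Gamma$. To obtain $\Gamma'$, use the bound on $p'$ if $|t-t'|\le\delta^3$, and the bound on $p$ otherwise.

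(iii) *At every step, $\frac12\|p\|_\rho^2\le\mathcal L(p^2)\le2\|p\|_\rho^2$ for $\deg p\le k+1$.*

Assume inductively that $p_0,\dots,p_k$ have Gram matrix between $I/2$ and $2I$. This holds for $k=0$. By Lemma 1 and (ii), the computed inner products have errors at most $\delta^{-C}u$. Integration against $\rho$ is one candidate in the least squares fit. So the values of $\mathcal L$ on the same products are also correct to within $\delta^{-C}u$.

Write $p=\gamma\,tp_k+\sum_{i\le k}\gamma_ip_i$. The coefficient of $p_k$ in $p'$ is $(k+1)\gamma$. Hence $|\gamma|\le\sqrt2\|p'\|_\rho\le\Pi\Gamma'\|p\|_\rho$, and the Gram condition then bounds each $|\gamma_i|$ in the same way. Therefore
$$\big|\mathcal L(p^2)-\|p\|_\rho^2\big|\le\delta^{-C}u\|p\|_\rho^2,$$
with $C$ independent of $k$. For large $C_0$ this proves the assertion. The orthonormal polynomials of $\mathcal L$ thus exist and satisfy (2.4) and the Gram condition, which closes the induction.

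(iv) *The solve is accurate.*

By Lemma 4 and (iii), the selected polynomial satisfies $\|1-(t+\sigma)p\|_\rho\le\Pi u$. By (ii), $|p(t)-1/(t+\sigma)|\le\delta^{-C}u$ on $E$, and in particular $\|p\|_\rho\le\Pi$. Lemma 1 shows that $\mathcal R$ is applied with error $\delta^{-C}u\|v\|$. Since $\|S\|\le1+2\kappa$, computing $S$ and using (2.2) increases the error by at most a factor $\Pi$. ∎

**Theorem 1.** Suppose that Assumption 1 holds and $m\ge m_0$. Then LM_SM is a cold-start method with memory $m$ that solves every problem (1.1) to accuracy $\sqrt u$. It uses at most $(nw)^Ce^{C\tau}$ vector operations.

*Proof.* The conclusion of Lemma 3 holds for $J=-1$. Suppose that it holds after stage $J-1$. By Lemma 5, each $B_j$, $j\le J$, is applied with error $\delta^{-C}u\|v\|$.

Since $\|B_j\|\le1$, an error in the Chebyshev recurrence is amplified by at most $Q+1$. So each column of $K_J$ has error at most $\delta^{-C}u$, every time it is computed. A bound of the same form follows for the $G_i$, and for $U^{\rm new}$ because $\|F_1F_2W\|\le2\delta^{-26}$.

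The exponent $C$ does not depend on $J$, since the solver is rebuilt from the stored $U$ at every stage. For large $C_0$ we have $\delta^{-C}u\le\min\{\delta^{64},\sqrt u\}$, so Lemma 3 applies to stage $J$. After stage $J_*$, Lemma 5 with $\sigma=0$ gives the required accuracy.

There are $O(\ell)$ stages, and each uses a number of operations polynomial in $n$, $w$ and $D$. Finally, $D\le Cnw\,e^{C\tau}$. ∎

## 4 Lower Bounds and Optimality

In this section, LM_SM is compared with all methods of Definition 1. We first identify what the stored vectors are worth when their preparation is free.

**Theorem 2.** Let $1\le d\le n$.

(a) Let $\Pi_0=(n\kappa w)^C$ with $C$ sufficiently large, and let $\Pi_0^2u\le\varepsilon\le1$. With preprocessing and memory $d+O(1)$, every problem (1.1) can be solved to accuracy $\varepsilon$ with
$$N_g\le2\deg\big(\Sigma_d(A),\ \Pi_0u/\varepsilon,\ \varepsilon/\Pi_0\big).$$

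(b) Let $A$ have spectrum $\Sigma$, with all multiplicities at least $d$, so that $\Sigma_d(A)=\Sigma$. Let $2\kappa u\le\varepsilon\le1$. If a method with preprocessing and memory $m\le d-3$ solves (1.1) to accuracy $\varepsilon$ with $N_g$ products for every $b$, then
$$N_g\ge\deg\big(\Sigma,\ u,\ 4\sqrt d\,\varepsilon\big)-1.$$

*Proof.* (a) Apply (2.1) in the eigenbasis of $A$ with $s=d$. This gives $U$ with $\|U\|\le1$ and $\operatorname{spec}(A+UU^T)\subset\Sigma_d(A)$. Store $U$, and precompute $S$ for $\sigma=0$.

Put $\eta=\Pi_0u/\varepsilon\le1/(2\kappa)$, and let $P$ attain the stated degree. Comparison with powers of $1-t/2$ shows that $\deg P\le\Pi$.

Let $\rho$ be the average of the uniform distributions on the intervals $\mu+[-\eta,\eta]$, $\mu\in\Sigma_d(A)$, and use its orthonormal polynomials. Then (3.1) holds with $\Gamma=\Pi$ and $\Gamma'=\Pi/\eta$. Indeed, $t$ is the center of an interval, and $t'$ either lies in that interval or is farther than $\eta$ from $t$.

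Apply Lemma 1 to $p=(1-P)/t$, for which $\|p\|_\rho\le4\kappa$. This applies $M^{-1}$ to a unit vector with error
$$\Pi u/\eta+\kappa\varepsilon/\Pi_0\le\Pi\varepsilon/\Pi_0.$$
Formula (2.2) needs two such solves and loses another factor $\Pi$. These factors do not depend on $\Pi_0$, so (a) follows.

(b) Let $E=\Sigma+[-u,u]$, and let $\varepsilon_*$ be the minimum of $\max_E|P|$ over the polynomials with $\deg P\le N_g+1$ and $P(0)=1$. We must show that $\varepsilon_*\le4\sqrt d\,\varepsilon$.

By the Hahn–Banach theorem, evaluation at 0 on polynomials of degree at most $N_g+1$ is represented by a signed measure on $E$ of total variation $1/\varepsilon_*$. Its normalized absolute value $\nu$ satisfies $\int|P|\,d\nu\ge\varepsilon_*$ for all the polynomials above. Write $\Sigma=\{\mu_i\}$ and $\nu=\sum_i\omega_i\nu_i$, where $\nu_i$ is a probability measure on $\mu_i+[-u,u]$.

*Choice of $b$.* Let $\mathcal E_i$ be the eigenspace of $\mu_i$, and $d_i=\dim\mathcal E_i$. Let $\mathcal S_i$ be the span of the projections of the $m$ initial vectors onto $\mathcal E_i$. Take $b=\sum_i\sqrt{\omega_i}\,\xi_i$, with independent uniform unit vectors $\xi_i\in\mathcal E_i$, and put $\zeta_i=\operatorname{dist}(\xi_i,\mathcal S_i)^2$. The inverse moment of the beta distribution gives
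$$\mathbb E\,\zeta_i^{-1}=\frac{d_i-2}{d_i-\dim\mathcal S_i-2}\le m+1\le d.$$
By Markov's inequality and Fubini's theorem, there is a fixed $b$ for which
$$\sum_i\omega_i/\zeta_i\le4d \tag{4.1}$$
with probability at least $3/4$ over the initial vectors. Fix initial vectors for which (4.1) holds and the method succeeds for all admissible errors.

*Choice of the errors.* To each stored vector $v$, including $b$, attach a shadow
$$\tilde v=(\tilde v_i)\in\bigoplus_iL^2(\nu_i;\mathcal E_i).$$
Initially $\tilde v_i$ is the constant function equal to the projection $v_i$ of $v$ onto $\mathcal E_i$. We maintain the following invariant: for each $i$, the vectors $v_i$ of the $m+1$ registers have the same Gram matrix as their shadows. Equivalently, $\tilde v_i\mapsto v_i$ defines a linear isometry $\iota_i$ on the span of the current shadows.

Linear combinations and inner products are performed exactly, and shadows are combined with the same coefficients.

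When $Av$ is requested, extend each $\iota_i$ isometrically so that its domain contains the function $t\mapsto t\,\tilde v_i(t)$. This is possible because the enlarged domain has dimension at most $m+2\le d_i$. Return $\sum_i\iota_i(t\tilde v_i)$, and give it the shadow $t\tilde v$. The error is
$$\sum_i\iota_i\big((t-\mu_i)\tilde v_i\big),$$
whose norm is at most $u\|v\|$. It is therefore admissible. The invariant holds again once the target register is overwritten.

*Conclusion.* The output satisfies $\|Ax-b\|\le\varepsilon$, and so $\|x\|\le2\kappa$. By the invariant,
$$\|\tilde b-t\tilde x\|\le\varepsilon+u\|x\|\le2\varepsilon.$$
Shadows are formed without error. Hence there is a single polynomial $P$, with $P(0)=1$ and $\deg P\le N_g+1$, such that
$$\tilde b_i-t\tilde x_i(t)\in P(t)\sqrt{\omega_i}\,\xi_i+\mathcal S_i\qquad\text{for all }i\text{ and }t.$$
Project orthogonally to $\mathcal S_i$, and use the Cauchy–Schwarz inequality and (4.1). This gives
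$$4\varepsilon^2\ge\sum_i\omega_i\zeta_i\int P^2d\nu_i\ge\frac{\big(\int|P|\,d\nu\big)^2}{\sum_i\omega_i/\zeta_i}\ge\frac{\varepsilon_*^2}{4d}.\qquad∎$$

**Remark 3.** The errors in (b) can be produced within the standard model $\mathrm{fl}(a\circ a')=(a\circ a')(1+\epsilon)$, $|\epsilon|\le u$. Let $n'=n+1$, and let the columns of $Y$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{n'}$. The matrix
$$A'=\frac{YAY^T}{2n'}+\frac{\mathbf 1\mathbf 1^T}{n'}$$
has condition number at most $2n'\kappa$, and all its entries are at least $1/(2n')$. Perturbing the multiplications $a'_{ij}v_j$ alone produces any error of norm at most $u\|v\|/(2n')$, which is what the proof requires on $\mathbf 1^\perp$. Thus no error analysis in the standard model can avoid the bound. We do not claim that rounding to nearest produces these errors.

We next estimate (1.2) for a geometric spectrum.

**Lemma 6.** Let $1\le N\le n$, $\Sigma=\{\kappa^{-i/N}:0\le i<N\}$ and $\alpha=\frac14\min\{1,\sqrt{N/(w\ell)}\}$. If $\alpha\ell\ge1$, then
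$$\deg(\Sigma,u,\varepsilon)\ge\frac{\kappa^\alpha-1}{2\ell}\ln\frac1\varepsilon.$$

*Proof.* Put $h=\ell/N$, $\mu_i=e^{-ih}$ and $\gamma=e^{\alpha h}-1$. Since $\alpha h\le1/(16\alpha w)\le1/16$, we have $\gamma\le1/(8\alpha w)$.

Let $d\nu_0=\alpha t^{-\alpha-1}dt$ on $(0,\infty)$. The cell $[\mu_{i+1},\mu_i]$ has mass $\gamma\mu_i^{-\alpha}$. For $0\le i<N$, spread this mass uniformly over the subinterval $[(1-u)\mu_i,\mu_i]$, and call the resulting measure $\nu$. It has mass $\kappa^\alpha-1$ and density at most $\gamma t^{-\alpha-1}/u$.

We show that
$$\int\ln|1-t/z|\,d\nu(t)\ge-2\ell\qquad\text{for every complex }z\ne0. \tag{4.2}$$
Replacing $z$ by $|z|$, and then by the nearest point of $[1/\kappa,1]$, does not increase the integrand. So let $z\in[1/\kappa,1]$, and put $\phi(t)=\ln|1-t/z|$ and $\bar\phi=\max\{\phi,-w\}$.

Since $\int(\bar\phi-\phi)\,dt=2uz$, the density bound gives $\int(\bar\phi-\phi)\,d\nu\le3\gamma z^{-\alpha}$. Moving mass within the cells changes the integral of $\bar\phi$ by at most
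$$\gamma\int_0^\infty t^{-\alpha}|\bar\phi'(t)|\,dt=\gamma z^{-\alpha}\int_{t>0,\ |t-1|>u}\frac{t^{-\alpha}}{|t-1|}\,dt\le\gamma z^{-\alpha}\Big(3+\frac52w+\frac1\alpha\Big).$$
The last step follows by splitting the integral at $1/2$ and $2$. Because $1/\alpha\le\ell\le w$ and $w\ge6$, we obtain
$$\int\phi\,d\nu\ge\int_{1/\kappa}^1\phi\,d\nu_0-5\gamma wz^{-\alpha}.$$

The classical Mellin integral gives $\int_0^\infty\phi\,d\nu_0=\pi\cot(\pi\alpha)z^{-\alpha}$. The contribution of $(0,1/\kappa)$ is negative. The contribution of $(1,\infty)$ is at most
$$\int_1^\infty\ln(t/z)\,d\nu_0=\ln(1/z)+1/\alpha\le2\ell.$$
Finally, $\pi\cot(\pi\alpha)\ge\pi/(4\alpha)>5/(8\alpha)\ge5\gamma w$. This proves (4.2).

If $P=\prod(1-t/z_k)$ is at most $\varepsilon$ in modulus on the support of $\nu$, then (4.2) gives $(\kappa^\alpha-1)\ln\varepsilon\ge-2\ell\deg P$. ∎

**Theorem 3.** Suppose that Assumption 1 holds and $m\ge m_0$. Let $N_g^*$ be the least number of products with which a method with memory $m$ solves every problem (1.1) to accuracy $\sqrt u$. Both with a cold start and with preprocessing,
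$$e^{\tau/8}-3\ \le\ N_g^*\ \le\ (nw)^Ce^{C\tau},\qquad\tau=\min\Big\{\ln\kappa,\ \sqrt{\frac{n\ln\kappa}{m\ln(1/u)}}\Big\}.$$

*Proof.* The upper bound is Theorem 1. The lower bound is trivial for $\tau<8$.

For $\tau\ge8$ we have $n\ge64m$. Put $d=m+3$ and $N=\lfloor n/d\rfloor\ge n/(4m)$. The parameter of Lemma 6 then satisfies $\alpha\ell\ge\tau/8\ge1$. Let $A$ have the spectrum of that lemma, with multiplicities at least $d$.

Assumption 1 gives $\sqrt u\ge2\kappa u$, $4\sqrt{du}\le u^{1/4}$ and $w\ge16\ell$. By Theorem 2(b) and Lemma 6,
$$N_g^*+1\ge\frac{w}{8\ell}\big(e^{\tau/8}-1\big)\ge e^{\tau/8}.\qquad∎$$

**Corollary 1.** Let $n\ge m\ge m_0$, $\kappa=e^{\sqrt n}$ and $u=(n\kappa)^{-C_1}$. Then $N_g^*=\exp\Theta(\sqrt{n/m})$, up to a factor polynomial in $n$. A polynomial number of products is attainable if and only if $m=\Omega(n/\ln^2n)$.

*Proof.* Here $w=\Theta(\sqrt n)$ and $\tau=\Theta(\sqrt{n/m})$. ∎

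**Remark 4.** Deflation does not attain this bound. Suppose that a method keeps the $k\le n/2$ dominant eigenvectors and has $O(1)$ working registers. Take $A=\frac12A_0\oplus I_k$, where $A_0$ is the matrix of Theorem 3 for dimension $n-k$, condition number $\kappa/2$ and memory $O(1)$. On the first block the method has memory $O(1)$, so the proof of Theorem 3 applies. For the parameters of Corollary 1, it needs $\exp\Omega(\sqrt n)$ products even with $n/2$ stored eigenvectors. Merging needs only $n^{O(1)}$ products with $n/\ln^2n$ vectors.

## 5 Conclusions

We have determined, up to a constant in the exponent and a polynomial factor, how many gradients are needed to minimize a quadratic with $m$ stored vectors under worst-case rounding errors. Memory and word length enter the exponent only through their product. An optimal use of memory is to merge the eigenvalues in groups of size about $m$, which divides the effective dimension by $m$. No other choice of stored vectors, subspace correction or line search improves on this in the worst case.

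The results have two limitations. The lower bound uses adversarial errors and multiple eigenvalues, so it is not a statement about each matrix or about typical rounding. The setup of LM_SM has large constants and a large scalar workspace, and a practical way to learn the merging modification remains to be found.
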